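# Causal Representation Learning from Densely Connected Modalities: Identifiability without Cross-Modal Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Paired measurements of one system can reveal the latent causal variables behind each modality. For nonparametric mechanisms, the component-wise guarantees of Sun et al. (2025) and their extensions assume that the causal edges between modalities are sparse. They also require the estimated model to be at least as sparse as the true one.

We replace both requirements by one explicit nondegeneracy condition on the latent density, called *richness*, which holds generically on every directed acyclic graph. We determine all rich models that generate the same observations as a given rich model. This description allows unmeasured confounders, partially paired data and an unknown number of nuisance dimensions. When the data are fully paired, no variable is unmeasured and all edges run between modalities, it identifies every non-root variable, however many edges there are. Two modalities joined by a complete graph can be identified in full. The proof eliminates the factors of a competing model with differential operators, each of which acts inside a single modality.

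## 1 Introduction

A multimodal study records several views of each subject, such as a genome, a retinal image and a night of sleep. Causal representation learning (CRL) seeks the variables behind these views and the causal relations among them (Schölkopf et al., 2021). The learned variables can be interpreted only if the data determine them.

Sun et al. (2025) proposed a nonparametric model for this task, in which each modality is an unknown invertible mixture of its own latent variables. Their main theorem asserts component-wise identifiability under two hypotheses. First, any mixing inside a modality must increase the number of cross-modal edges. Second, the estimated model must have no more such edges than the true one. Later extensions keep hypotheses of this form (Benhamza et al., 2026; Y. Li et al., 2026).

Dense dependence is common, for example between genes and complex traits (Boyle et al., 2017), and edge counts say little about it. If every cross-modal pair is adjacent, the first hypothesis fails and every acyclic graph satisfies the second.

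In this work, we identify latent variables from the *sets of variables that interact jointly* in the log-density. These sets remain informative when every pair interacts. **For subspaces**, we show that no change of coordinates inside the modalities can break up a rich interaction (Theorem 4.4). **For components**, we describe exactly the ambiguity that remains among rich models, with no sparsity hypothesis on either model (Theorem 4.6). We then apply this description to graphs of arbitrary cross-modal density (Corollary 4.7). The theorems hold for every rich model. Richness is generic (Proposition 4.2), and it can be verified directly for a broad class of additive noise models (Proposition 4.3).

## 2 Related Work

**Multimodal CRL.** Daunhawer et al. (2023) and Yao et al. (2024) identify blocks of variables that several views share. The closest work to ours is Sun et al. (2025). Benhamza et al. (2026) adapt its sparsity conditions to partially shared variables and undercomplete mixing, and Y. Li et al. (2026) adapt them to pairwise data. L. Li et al. (2026) use a sparse interaction pattern between two modalities. Morioka and Hyvärinen (2024) do allow dense graphs, but their cross-modal potentials are pairwise and are all multiples of one function. Table 1 compares these settings.

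**Derivatives of the log-density.** Mixed derivatives are a standard way to remove Jacobian terms (Hyvärinen et al., 2019; Zhang et al., 2024). Third derivatives appear in Ng et al. (2025), who use multiple environments and remove sink nodes in turn, and in Brady et al. (2025), who constrain the decoder. Enouen et al. (2025) study interaction hypergraphs of observed variables. We borrow the idea of intersecting identified blocks from Yao et al. (2024), and that of describing partial identifiability by a Jacobian pattern from Lachapelle et al. (2024).

**Functional equations.** Removing unknown summands one at a time is the method behind the Darmois–Skitovich theorem (Kagan et al., 1973). Counting derivatives to obstruct superpositions goes back to Ostrowski (1920). Our Lemma A.1 is an instance of the standard good-filtration argument for rings of differential operators (Björk, 1979).

**Table 1.** Settings treated by component-wise results for multimodal data.

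| Work | Nonparametric mechanisms | Complete cross-modal graph | No edge-count constraint | Partial pairing | Shared variables |
|---|:-:|:-:|:-:|:-:|:-:|
| Morioka and Hyvärinen (2024) | × | ✓ | ✓ | × | × |
| Sun et al. (2025) | ✓ | × | × | × | ✓ |
| Benhamza et al. (2026) | ✓ | × | × | × | ✓ |
| Y. Li et al. (2026) | ✓ | × | × | ✓ | ✓ |
| This paper | ✓ | ✓ | ✓ | ✓ | × |

## 3 Multimodal Latent Causal Models

**Data-generating processes.** Let $V=V_1\sqcup\dots\sqcup V_M$ index the latent variables of $M\ge2$ modalities. Let $H$ index further variables that no modality measures. Each $z_j$ takes values in an open interval $I_j$, and $I_A=\prod_{j\in A}I_j$. For a directed acyclic graph (DAG) $G$ on $V\cup H$ and independent noises $\epsilon_j$,

$$
z_j=f_j(z_{\mathrm{pa}(j)},\epsilon_j),\qquad x^{(m)}=g_m(z_{V_m}). \tag{1}
$$

The *mechanism* of $j$ is the conditional density $p_j(z_j\mid z_{\mathrm{pa}(j)})$, assumed smooth and positive. Smooth means $C^\infty$. The *family* of $j$ is $\mathrm{fa}(j)=\{j\}\cup\mathrm{pa}(j)$. Each $g_m$ is a diffeomorphism from $I_{V_m}$ onto the observation manifold $\mathcal X_m$, which may lie in a space of higher dimension.

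Sun et al. also give each modality an independent nuisance vector $\eta^{(m)}$. We list its coordinates in $V_m$. They add only single-modality terms to the log-density, so we treat them as isolated nodes. The learner is not told how many there are.

**Example.** Take two modalities with variables $a_1,\dots,a_d$ and $b_1,\dots,b_d$, ordered as $a_1,b_1,a_2,b_2,\dots$. Let the parents of each variable be all earlier variables of the other modality. All $d^2$ cross-modal pairs are adjacent. We will see that rich mechanisms make all $2d$ variables identifiable.

**Goal.** A *specification* $\theta$ consists of a law for $z_V$ and the maps $g_m$. Our two theorems apply to any such law, whether or not it comes with a DAG. We observe the joint law of $(x^{(m)})_{m\in O}$ for each $O$ in a collection $\mathcal O$ of sets of modalities. The data are *fully paired* if $\{1,\dots,M\}\in\mathcal O$.

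A specification $\hat\theta$ is a *fit* if it has the same observation manifolds and the same observed laws as $\theta$. Since $|V_m|=\dim\mathcal X_m$, we index its coordinates by $V$ too, and put

$$
\hat z_{V_m}=\hat g_m^{-1}\circ g_m(z_{V_m}).
$$

A fit *identifies* $z_i$ if one of its coordinates is an invertible function of $z_i$ alone.

## 4 Identification Theory

**Remarks on the problem.** Every change of coordinates inside the modalities gives a fit, so some hypothesis on $\hat\theta$ is unavoidable.

Counting cross-modal edges of the DAG is not enough, even for sparse graphs. Take modalities $\{a\}$, $\{b,b'\}$, $\{c\}$ with $b=a+\epsilon$ and $b'=c+\epsilon'$. An invertible $2\times2$ matrix that is not a scaled permutation has more than two nonzero entries, so the sparsity condition of Sun et al. holds. However, $\hat b=b$ and $\hat b'=b+b'=\hat b+c+\epsilon'$ define a fit that also has two cross-modal edges. Their theorem therefore needs a further restriction when the estimate may have edges inside a modality. A natural repair is to count cross-modal edges of the Markov network. We compare with that rule in Section 4.2.

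**High-level approach.** We first identify the subspace of each maximal cross-modal interaction (Section 4.1). Unions and intersections of identified sets are identified. Their marginal densities reveal further interactions, and we repeat the argument on these (Section 4.2).

**Notations.** A subset of $V$ is *cross-modal* if it meets at least two modalities. A set $A\subseteq V$ is *visible* if the modalities it meets lie in one member of $\mathcal O$ and $z_A$ has a smooth positive density $p_A$. For such a set, write $\ell_A=\log p_A$ and $\partial_S=\prod_{i\in S}\partial/\partial z_i$.

A set $S\subseteq A$ is an *interaction* of $A$ if $\partial_S\ell_A\not\equiv0$. Let $\mathcal F(A)$ be the collection of inclusion-maximal cross-modal interactions. For $F\in\mathcal F(A)$, maximality implies that $\partial_F\ell_A$ depends only on $z_F$. The *profile* of $A$ is $\rho(A)=(n_{|V|},\dots,n_2)$, where $n_r$ counts the members of $\mathcal F(A)$ of size $r$. Profiles are compared in the lexicographic order $\preceq$.

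Hats denote the same objects for $\hat\theta$. At each point of $I_V$, let

$$
W_A=\operatorname{span}\{dz_i:i\in A\},\qquad \hat W_B=\operatorname{span}\{d\hat z_k:k\in B\}.
$$

We write $A\approx B$, and call $A$ *matched*, if $W_A=\hat W_B$ everywhere. The domains are products of intervals, so this holds exactly when $\hat z_B$ is a diffeomorphic function of $z_A$. We always have $V_m\approx V_m$, and matching respects unions and intersections.

### 4.1 Identifying Latent Subspaces

A linear differential operator with smooth coefficients is *split* if it has the form

$$
w_1w_2\cdots w_r+(\text{terms of order less than }r),
$$

where the $w_a$ are nowhere vanishing vector fields. For $r=0$ this is the identity. A *product set* in $I_F$ is a set $\prod_mU_m$ with each $U_m\subseteq I_{F\cap V_m}$ open and nonempty, where $m$ ranges over the modalities that meet $F$.

**Condition 4.1 (Richness).** Let $F$ be cross-modal. A smooth function $\kappa$ on $I_F$ is *rich* if

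$$
\Big(\prod_mQ_m\Big)\kappa\not\equiv0\quad\text{on }\prod_mU_m \tag{2}
$$

for every product set and all split operators $Q_m$ on $U_m$. A set $A$ is *rich* if it is visible and $\partial_F\ell_A$ is rich for every $F\in\mathcal F(A)$. A mechanism with a cross-modal family is *rich* if $\partial_{\mathrm{fa}(j)}\log p_j$ is rich.

**Discussion on the condition.** Both the derivatives and the coefficients of $Q_m$ involve only modality $m$. When $F$ has two elements, $\kappa$ is rich as soon as it is not a finite sum $\sum_l\alpha_l(s)\beta_l(t)$ on any rectangle. Indeed, solving the two ordinary differential equations in $Q_1Q_2\kappa=0$ in turn produces such a sum. Richness extends this notion of infinite rank to larger sets. It places no restriction on the graph.

**Proposition 4.2 (Generic Richness).** *Fix any DAG on $V\cup H$ and let $I_j=(0,1)$. Let $\mathcal P$ be the space of tuples of mechanisms that are smooth and positive on the closed cubes, with the $C^\infty$ topology. On a dense $G_\delta$ subset of $\mathcal P$, every visible set $A$ is rich and $\mathcal F(A)$ is determined by the graph. If $H=\emptyset$, every mechanism with a cross-modal family is also rich on this subset.*

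**Proposition 4.3 (Additive Noise).** *Let $z_j=f(z_{\mathrm{pa}(j)})+\epsilon_j$ with $f$ smooth, where $j\in V$ has parents and all of them lie in other modalities. Let $q$ be the log-density of $\epsilon_j$. The mechanism is rich under the following assumptions.*

1. *The derivative $q'$ extends meromorphically to $\mathbb C$ and has a pole.*
2. *On no product set is $f$ annihilated by a nowhere vanishing vector field in the parents from a single modality, with coefficients depending only on those parents.*

The first assumption covers logistic and Student noise. The second holds if the parents lie in distinct modalities and each $\partial_if$ is nonzero on a dense set. If the parents occupy at least two modalities, it also holds for $f=\sum\exp(z_iz_k)$, summed over pairs of parents in different modalities. This follows from the linear independence of $1$ and the functions $te^{\lambda t}$ for distinct $\lambda$.

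**Theorem 4.4 (Subspace Identifiability).** *Let $\hat\theta$ be any fit, let $A$ be visible, and suppose $A\approx B$.*

1. *If $F\in\mathcal F(A)$ and $\partial_F\ell_A$ is rich, then at every point there is $T\in\hat{\mathcal F}(B)$ with $W_F\subseteq\hat W_T$.*
2. *If $A$ is rich, then $\hat\rho(B)\succeq\rho(A)$, and the following are equivalent:*
   - *(i) $B$ is rich for $\hat\theta$;*
   - *(ii) $\hat\rho(B)\preceq\rho(A)$;*
   - *(iii) every member of $\mathcal F(A)$ is matched.*

   *In that case, matching is a bijection from $\mathcal F(A)$ to $\hat{\mathcal F}(B)$.*

**Interpretation and proof sketch.** Part 1 says that every fit must place a rich interaction inside one of its own. Otherwise, each factor of the fit ignores a direction that lies in one modality and moves $z_F$. We combine these directions into one operator per modality. Operators from different modalities commute, so their product removes every factor, contrary to (2).

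Part 1 already settles pairwise models with potentials of infinite rank. Suppose $V$ is visible and the fit has only pairwise cross-modal interactions. If $i$ belongs to a rich member of $\mathcal F(V)$, then at each point $dz_i$ is proportional to some $d\hat z_k$. By connectedness, $k$ is constant, so $z_i$ is identified. Compared with Morioka and Hyvärinen (2024), this needs no common potential, asymmetry or rank condition on the graph. Their result also covers some potentials of finite rank, which ours does not.

### 4.2 Identifying Latent Components

Let $\mathcal L$ be the smallest collection of subsets of $V$ such that:

- each $V_m$ belongs to $\mathcal L$;
- $\mathcal L$ is closed under unions and intersections;
- if $A\in\mathcal L$ is rich, then $\mathcal F(A)\subseteq\mathcal L$.

Let $c(i)$ be the smallest member of $\mathcal L$ containing $i$. It lies in the modality of $i$.

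**Condition 4.5 (Rich Specification).** Every visible member of $\mathcal L$ is rich.

**Discussion on the condition.** The condition concerns one specification at a time and does not compare the estimate with the truth. Like faithfulness in causal discovery, it defines the model class. By Proposition 4.2, this class contains the generic models on every DAG.

**Theorem 4.6 (Component-wise Identifiability).** *Let $\theta$ be a specification and $\hat\theta$ a fit. Consider the following statements.*

- *(a) $\hat\theta$ satisfies Condition 4.5.*
- *(b) $\hat\rho(B)\preceq\rho(A)$ whenever $A\in\mathcal L$ is rich and $A\approx B$.*
- *(c) For some permutation $\pi$ that preserves each $V_m$, every $\hat z_{\pi(i)}$ is a function of $z_{c(i)}$ alone.*

*Then (a) $\Rightarrow$ (b) $\Leftrightarrow$ (c), and (c) implies that every member of $\mathcal L$ is matched.*

*If $\theta$ satisfies Condition 4.5, all three statements are equivalent. In that case, $z_i$ is identified by every fit satisfying Condition 4.5 if and only if $c(i)=\{i\}$.*

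**Interpretation and proof sketch.** Statement (c) lists all rich models that generate the observed laws. Statement (b) selects the same models by minimality, with interaction sizes in place of edge counts. The proof applies Theorem 4.4 along the construction of $\mathcal L$.

To obtain conditions on the graph, define for $i\in V_m$

$$
d(i)=V_m\cap\bigcap\{\mathrm{fa}(j): j\text{ is not a root},\ i\in\mathrm{fa}(j)\}.
$$

If $i$ is not a root, $d(i)$ consists of $i$ and those parents in its own modality that are also parents of every child of $i$.

**Corollary 4.7 (Dense Graphs).** *Suppose the data are fully paired and $H=\emptyset$. Suppose every non-root has a parent in another modality and a rich mechanism.*

1. *Assume that for each edge $k\to s$ inside a modality, some non-root $j$ satisfies*
$$
k\in\mathrm{fa}(j),\qquad s\notin\mathrm{fa}(j),\qquad \mathrm{fa}(j)\not\subseteq\mathrm{pa}(s). \tag{3}
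$$
*Then $c(i)\subseteq d(i)$ for all $i$. In particular, if all edges run between modalities, every fit satisfying (a) or (b) identifies every non-root.*

2. *Assume instead that no family of a non-root is contained in another family. This is automatic for two modalities with no internal edges. Let a fit factorize over a DAG on $V$ whose decreasing list of in-degrees is lexicographically at most that of $G$. Then every $d(i)$ is matched, with no richness assumption on the fit.*

Condition (3) holds, for example, whenever $k$ has a parent that is not a parent of $s$.

**Implications.**

*Complete graphs.* Order the variables so that the first two lie in different modalities, and join every cross-modal pair. Then $d(i)=\{i\}$ for all $i$, so all variables are identified. This covers the example in Section 3. For an explicit instance, cycle through three modalities and use logistic noise. Give the second variable $f=z_1$, and give each later variable the exponential sum that follows Proposition 4.3.

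*Sharpness.* Suppose $i$ is not a root and $k\in d(i)\setminus\{i\}$. After mapping $I_i$ onto $\mathbb R$, replacing $z_i$ by $z_i+z_k$ gives a model on the same DAG. Even knowledge of $G$ cannot remove this ambiguity. It is the surrounded-node ambiguity of Varıcı et al. (2023), confined here to one modality.

*Comparison with sparsity.* Suppose $V$ is rich and $k\in c(i)\setminus\{i\}$. The same replacement satisfies (c), so it preserves $\mathcal F(V)$ by Theorem 4.4. It therefore preserves the cross-modal edges of the Markov network, which are the cross-modal pairs inside members of $\mathcal F(V)$. Hence any variable identified by bounding the number of those edges has $c(i)=\{i\}$. Complete graphs show that our guarantee covers strictly more.

*Nuisance dimensions.* If $V$ is rich, then $V_m\cap\bigcup\mathcal F(V)$ belongs to $\mathcal L$. It consists of the variables with a Markov neighbor in another modality, and it contains no nuisance coordinate. This subspace and its dimension are thus identified without being specified in advance.

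## 5 Conclusion and Limitations

Nonparametric multimodal models can be identified without sparse connections between modalities. Among rich models, the sets $c(i)$ describe the entire remaining ambiguity.

**Limitations:** Richness excludes some familiar mechanisms, including additive Gaussian noise, so the comparison with sparsity is for rich models only. We assume invertible mixing and do not treat variables shared exactly by several modalities. The results concern population distributions, and we give no finite-sample estimator.

## A Auxiliary Results

**Two identities.** Let $A$ be visible and fix $z^0\in I_A$. The fundamental theorem of calculus, applied in each variable, gives

$$
\ell_A(z)=\sum_{S\subseteq A}\int_{z^0_S}^{z_S}\partial_S\ell_A(t_S,z^0_{A\setminus S})\,dt_S .
$$

Only interactions contribute. Grouping the terms gives smooth functions with

$$
\ell_A=\sum_{F\in\mathcal F(A)}\psi_F(z_F)+\sum_m\phi_m(z_{A\cap V_m}). \tag{4}
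$$

If $A\approx B$, then $A\cap V_m\approx B\cap V_m$ for every $m$. The diffeomorphism from $z_A$ to $\hat z_B$ thus acts separately on each modality. Since the observed laws agree, $B$ is visible for $\hat\theta$, and

$$
\ell_A(z_A)=\hat\ell_B(\hat z_B)+\sum_m\log\left|\det\frac{\partial\hat z_{B\cap V_m}}{\partial z_{A\cap V_m}}\right|. \tag{5}
$$

Vector fields inside one modality need not commute. The next lemma replaces their product by a common left multiple with a controlled leading part.

**Lemma A.1 (Common Multiples).** *Let $L_1,\dots,L_N$ be split operators on a nonempty open set $U\subseteq\mathbb R^d$, and let $L=L_1\cdots L_N$ have order $n\ge1$. On some nonempty open subset of $U$, there is an operator*

$$
P=L^k+(\text{terms of order less than }kn),\qquad k\ge1,
$$

*such that for every $a$ we have $P=R_aL_a$ for some differential operator $R_a$.*

*Proof.* **Step 1: a field of coefficients.** By Zorn's lemma, choose a maximal collection $\mathcal U$ of nonempty open subsets of $U$ that is closed under finite intersections. By maximality, an open set that meets every member belongs to $\mathcal U$.

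Let $K$ be the ring of smooth functions defined on members of $\mathcal U$, where two functions are identified if they agree on a member. If $\{f\ne0\}$ meets every member, then it belongs to $\mathcal U$ and $f$ is invertible in $K$. Otherwise $f=0$ in $K$. Hence $K$ is a field, and the partial derivatives act on it.

Let $D$ be the ring of differential operators with coefficients in $K$. Let $D_r$ consist of those of order at most $r$, with $D_r=0$ for $r<0$. The associated graded ring is the Noetherian ring $K[\xi_1,\dots,\xi_d]$.

**Step 2: a filtered module.** Put $E=\bigoplus_aD/DL_a$, and let $E_r$ be the image of $(D_r)^N$. For $R\in D_r$, the operators $LR$ and $(\prod_{b\ne a}L_b)RL_a$ have the same terms of order $r+n$. The second lies in $DL_a$. Therefore

$$
LE_r\subseteq E_{r+n-1}. \tag{6}
$$

Let $e=(1,\dots,1)\in E_0$ and $E'_r=De\cap E_r$. The graded module $\bigoplus_rE'_r/E'_{r-1}$ embeds in $\bigoplus_rE_r/E_{r-1}$, which is a quotient of $K[\xi]^N$. It is therefore finitely generated. Choose homogeneous generators represented by $B_ue\in E'_{r_u}$, with $r_u\ge0$. Then

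$$
E'_r=\sum_uD_{r-r_u}B_ue+E'_{r-1}.
$$

Let $c$ bound the orders of the $B_u$. Induction on $r$ gives $E'_r\subseteq D_{r+c}\,e$.

**Step 3: the operator.** Take $k=c+1$. By (6),

$$
L^ke\in E'_{k(n-1)}\subseteq D_{kn-1}\,e .
$$

So $L^ke=Re$ for some $R\in D_{kn-1}$. The operator $P=L^k-R$ annihilates $e$, which means that $P\in DL_a$ for all $a$. These are finitely many identities in $K$, so they all hold on one member of $\mathcal U$. ∎

Say that a vector field $w$ *moves* $F$ if at every point $wz_i\ne0$ for some $i\in F$.

**Lemma A.2 (Elimination).** *Let $F\in\mathcal F(A)$ with $\partial_F\ell_A$ rich, and let $U=\prod_mU_m$ be a product set in $I_A$. For each modality $m$ meeting $F$, let $L_m$ be a split operator on $U_m$ whose vector fields all move $F$. Then $(\prod_mL_m)\ell_A\not\equiv0$ on $U$.*

*Proof.* Suppose the expression vanishes. In each modality meeting $F$, apply Lemma A.1 to $L_m$ and the operators $\partial_i$ with $i\in F\cap V_m$. This gives $P_m$ on a smaller open set. Operators from different modalities commute, so $(\prod_mP_m)\ell_A=0$ on a product set.

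Write $P_m$ with its coefficients on the left. It is a left multiple of each $\partial_i$ with $i\in F\cap V_m$, so every term contains all these derivatives. Hence $P_m=Q_m\partial_{F\cap V_m}$, and

$$
\Big(\prod_mQ_m\Big)\partial_F\ell_A=0. \tag{7}
$$

Writing $\sigma$ for the principal symbol, we have

$$
\sigma(Q_m)=\sigma(L_m)^{k_m}\prod_{i\in F\cap V_m}\xi_i^{k_m-1}
$$

for some $k_m\ge1$.

The function $\partial_F\ell_A$ depends only on $z_F$. So (7) remains true if we delete all terms that differentiate outside $F$ and then fix the coordinates outside $F$. In the symbol, this replaces each vector field by its component along $F$, which vanishes nowhere. The resulting operators are split, contrary to (2). ∎

## B Identifiability Theory

### B.1 Proof for Theorem 4.4

**Step 1: containment.** Equation (4) for $\hat\theta$, together with (5), gives

$$
\ell_A=\sum_{T\in\hat{\mathcal F}(B)}\hat\psi_T(\hat z_T)+\sum_m\chi_m(z_{A\cap V_m}). \tag{8}
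$$

Suppose that at some point no $\hat W_T$ contains $W_F$. For each $T$ there are then $i\in F$ and $k\in B\setminus T$ with $\partial z_i/\partial\hat z_k\ne0$ at that point. These indices lie in a common modality $m(T)$. The vector field $v_T=\partial/\partial\hat z_k$, expressed in the coordinates $z_A$, involves only that modality. It annihilates $\hat\psi_T$. All the $v_T$ move $F$ on a product neighborhood of the point.

For each modality $m$ meeting $F$, apply Lemma A.1 to the fields $v_T$ with $m(T)=m$ and to one $\partial_i$ with $i\in F\cap V_m$. Call the result $L_m$. It is split, and its vector fields move $F$.

The $L_m$ commute. Their product annihilates $\hat\psi_T$, because $L_{m(T)}$ does. It annihilates $\chi_m$, because $F$ meets some modality $n\ne m$ and $L_n\chi_m=0$. By (8), it annihilates $\ell_A$ on a product set. This contradicts Lemma A.2 and proves part 1.

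**Step 2: profiles.** Let $A$ be rich and fix a point. We go through the sizes $r$ in decreasing order. Assume that the two profiles agree above $r$, and that each $T\in\hat{\mathcal F}(B)$ with $|T|>r$ satisfies $\hat W_T=W_{F'}$ for some $F'\in\mathcal F(A)$.

Take $F\in\mathcal F(A)$ of size $r$, and take $T$ from part 1. If $|T|>r$, then $F\subsetneq F'$, contrary to maximality. So $|T|=r$ and $\hat W_T=W_F$. Distinct sets $F$ give distinct sets $T$, whence $\hat n_r\ge n_r$. If the inequality is strict, then $\hat\rho(B)\succ\rho(A)$. Otherwise the assumption holds for $r-1$. This proves $\hat\rho(B)\succeq\rho(A)$. Exchanging the two specifications proves (i) $\Rightarrow$ (ii).

Under (ii), the induction runs to the end at every point. Fix $F$. The sets of points where $\hat W_T=W_F$, for $|T|=|F|$, are closed and pairwise disjoint. Finitely many of them cover the connected set $I_V$, so one equals $I_V$. This proves (iii).

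**Step 3: transfer of richness.** Assume (iii) and write $F\approx T(F)$. The sets $T(F)\subseteq B$ are cross-modal and pairwise incomparable. By (4) and (5), $\hat\ell_B$ is a sum of functions of the $\hat z_{T(F)}$ and of single-modality functions. So every cross-modal interaction of $B$ lies in some $T(F)$. For $T=T(F)$, the function $\hat\partial_T\hat\ell_B$ depends only on $\hat z_T$.

Suppose a product of split operators $\hat Q_m$ annihilates this function on a product set. Regard $L_m=\hat Q_m\hat\partial_{T\cap V_m}$ as an operator in $\hat z_{B\cap V_m}$, and express it in the coordinates $z_{A\cap V_m}$. It is split, and its vector fields move $F$ because $\hat W_T=W_F$. The product of the $L_m$ annihilates $\hat\ell_B$. It also annihilates the Jacobian terms in (5), since $T$ is cross-modal. This contradicts Lemma A.2.

Thus $\hat\partial_T\hat\ell_B$ is rich, and in particular nonzero. It follows that $\hat{\mathcal F}(B)=\{T(F):F\in\mathcal F(A)\}$ and that $B$ is rich. ∎

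### B.2 Proof for Theorem 4.6

**Step 1: each of (a) and (b) implies (c).** Let $\mathcal M$ consist of the sets $A\in\mathcal L$ such that $A\approx B$ for some $B\in\hat{\mathcal L}$. It contains every $V_m$ and is closed under unions and intersections.

Let $A\in\mathcal M$ be rich. Its match $B$ is visible. Hypothesis (a) gives statement (i) of Theorem 4.4, and hypothesis (b) gives statement (ii). In either case $B$ is rich, and $\mathcal F(A)$ is matched with $\hat{\mathcal F}(B)\subseteq\hat{\mathcal L}$. So $\mathcal F(A)\subseteq\mathcal M$. By minimality of $\mathcal L$, we get $\mathcal M=\mathcal L$.

At one point, choose a permutation $\pi$ with $\partial\hat z_{\pi(i)}/\partial z_i\ne0$ for all $i$. One exists because the Jacobian determinant is nonzero, and it preserves the modalities. If $A\approx B$ and $\pi(i)\in B$, then $i\in A$. Since $|A|=|B|$, this gives $B=\pi(A)$. Taking $A=c(i)$ proves (c).

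**Step 2: consequences of (c).** If $i\in A\in\mathcal L$, then $c(i)\subseteq A$. Hence $\hat W_{\pi(A)}\subseteq W_A$, and equality of dimensions gives $A\approx\pi(A)$.

For rich $A\in\mathcal L$, all members of $\mathcal F(A)$ belong to $\mathcal L$ and so are matched. Theorem 4.4 now gives (b). It also shows that $\pi(A)$ is rich and that $\hat{\mathcal F}(\pi(A))=\pi(\mathcal F(A))$.

Suppose also that $\theta$ satisfies Condition 4.5. If $\pi(A)$ is visible with $A\in\mathcal L$, then $A$ is visible and hence rich. So $\pi(\mathcal L)$ obeys the three rules that define $\hat{\mathcal L}$, and its visible members are rich. Therefore $\hat{\mathcal L}\subseteq\pi(\mathcal L)$, and (a) holds.

**Step 3: individual components.** If $c(i)=\{i\}$, then (c) gives $\{i\}\approx\{\pi(i)\}$, so $z_i$ is identified.

Otherwise, take $k\in c(i)\setminus\{i\}$ and a diffeomorphism $\varphi:I_i\to\mathbb R$. Let $h$ replace $z_i$ by $\varphi(z_i)+z_k$ and fix the other coordinates. It acts by a diffeomorphism $h_m$ on each modality. The law of $h(z)$ and the maps $g_m\circ h_m^{-1}$ form a fit. This fit satisfies (c), and hence (a) when $\theta$ satisfies Condition 4.5. None of its coordinates is a function of $z_i$ alone. ∎

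### B.3 Proof for Corollary 4.7

Call $A$ *ancestral* if it contains the parents of its members. Then $\ell_A=\sum_{j\in A}\log p_j$, so every interaction lies in a family. Distinct nodes have distinct families. If $\mathrm{fa}(j)$ is maximal among the families in $A$, it follows that

$$
\partial_{\mathrm{fa}(j)}\ell_A=\partial_{\mathrm{fa}(j)}\log p_j .
$$

Hence every ancestral set $A$ is rich, and $\mathcal F(A)$ consists of the maximal families of its non-roots.

**Part 1.** It suffices to show that the family of every non-root belongs to $\mathcal L$. List the non-roots in a topological order $j_1,\dots,j_n$. We prove the following by downward induction on $t$: some ancestral set $A_t\in\mathcal L$ has exactly the non-roots $j_1,\dots,j_t$, and $\mathrm{fa}(j_u)\in\mathcal L$ for all $u>t$. For $t=n$, take $A_n=V$.

Given $A_t$ with $t\ge1$, put $s=j_t$. This node has no child in $A_t$, so $\mathrm{fa}(s)$ is the only family there that contains $s$. Thus $\mathrm{fa}(s)\in\mathcal F(A_t)\subseteq\mathcal L$. If $t=1$, we are done.

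Otherwise, for each $k\in\bigcup_{u<t}\mathrm{fa}(j_u)$ we find $C_k\in\mathcal L$ that contains $k$ and omits $s$. If $k$ and $s$ lie in different modalities, take the modality of $k$. If they lie in the same modality, some non-root $j$ satisfies (3). This is the hypothesis when $k\to s$. When $k\notin\mathrm{pa}(s)$, any $j_u$ with $u<t$ and $k\in\mathrm{fa}(j_u)$ will do. There are two cases.

- If $j$ comes after $s$, take $C_k=\mathrm{fa}(j)$.
- If $j$ comes before $s$, take a member $C_k$ of $\mathcal F(A_t)$ that contains $\mathrm{fa}(j)$. By (3), it is not $\mathrm{fa}(s)$, so it omits $s$.

The set $A_{t-1}=A_t\cap\bigcup_kC_k$ lies in $\mathcal L$, omits $s$, and contains the families of $j_1,\dots,j_{t-1}$. It is therefore ancestral, which completes the induction.

**Part 2.** Here $\rho(V)$ counts the families of non-roots of $G$ by size. Assign each member of $\hat{\mathcal F}(V)$ to a family of the fitted DAG that contains it. A family of size $r$ receives either a single set of size $r$ or only smaller sets. Lexicographic inequalities can be added, so $\hat\rho(V)$ is at most the vector that counts the fitted families of size at least two. By hypothesis, that vector is at most $\rho(V)$. Theorem 4.4 then matches every family of a non-root, and hence every $d(i)$.

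Finally, take two modalities with no internal edges. Suppose $\mathrm{fa}(j)\subseteq\mathrm{fa}(l)$ for a non-root $j\ne l$. Then $j\to l$. Any parent of $j$ lies in $\mathrm{fa}(l)$ and in the modality of $l$, so it equals $l$. This is a cycle, which is impossible. ∎

## C Verifying Richness

### C.1 Proof for Proposition 4.2

Let $\mathcal A$ be the affine space of tuples of smooth functions $p_j$ on the closed cubes with $\int p_j\,dz_j=1$, allowing negative values. It is closed in a Fréchet space, and $\mathcal P$ is open in it. So $\mathcal P$ is a Baire space.

**Step 1: the factors of a marginal.** Fix $A\subseteq V$. Let $\bar A$ consist of $A$ and its ancestors, and put $Y=\bar A\setminus A$. Then

$$
p_A=\int\prod_{j\in\bar A}p_j\,dz_Y. \tag{9}
$$

We use this formula on all of $\mathcal A$. Link two nodes of $\bar A$ when their families share an element of $Y$. For each connected class $C$, put $S_C=A\cap\bigcup_{j\in C}\mathrm{fa}(j)$. The integral (9) factors into one function of $z_{S_C}$ per class. Hence, on $\mathcal P$, each interaction of $A$ lies in some $S_C$.

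Let $F$ be cross-modal and maximal among the sets $S_C$. Then $\kappa=\partial_F\ell_A$ depends only on $z_F$. We show that $\kappa$ is generically rich. This also shows that $\mathcal F(A)$ consists exactly of these sets $F$.

**Step 2: a polynomial obstruction.** Fix an open box $\prod_mU_m\subseteq I_F$ with rational endpoints and an order bound $r$. Let $\mu\ge2$ be the number of modalities meeting $F$. Choose $N$ points in each $U_m$, and let $\Gamma$ be the resulting grid of $N^\mu$ points. Let $J\in\mathbb R^\Delta$ list all derivatives of $\kappa$ on $\Gamma$ of order at most $r$ in each modality.

Suppose split operators of order at most $r$ violate (2) on this box. At each chosen point of $U_m$, the operator $Q_m$ has a nonzero coefficient vector in $\mathbb R^{\nu_m}$, where $\nu_m$ does not depend on $N$. Given these vectors, $J$ satisfies $N^\mu$ linear equations. They are independent, because each is nonzero and involves only the entries at its own grid point.

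The pairs consisting of such vectors and a solution $J$ form a semialgebraic set of dimension

$$
\Delta-N^\mu+N\sum_m\nu_m .
$$

For large $N$ this is less than $\Delta$. Projection does not increase semialgebraic dimension, and a semialgebraic subset of $\mathbb R^\Delta$ of smaller dimension lies in the zero set of a nonzero polynomial (Bochnak et al., 1998, §2.8). So there is a polynomial $\Phi\ne0$, independent of the operators, such that every such violation forces $\Phi(J)=0$.

Extend the grid points to $I_A$ by fixing the other coordinates. The entries of $J$ are rational functions of derivatives of $p_A$ at these points, and their denominators are powers of the values of $p_A$. Clearing denominators in $\Phi(J)$ gives a continuous function $\Psi$ on $\mathcal A$. By (9), $\Psi$ is polynomial on every line.

**Step 3: $\Psi$ is not identically zero.** By Hermite interpolation, choose a polynomial $u(z_F)$ such that the derivative list of $\partial_Fu$ is not a zero of $\Phi$. Choose a polynomial $w(z_F)$ that agrees with $e^u$ to sufficiently high order on $\Gamma$. It suffices to find an element of $\mathcal A$ with $p_A=w$ near the grid points.

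Write $w=\sum_{l=1}^L\prod_{i\in F}w_{l,i}(z_i)$. Choose smooth densities $b_0,\dots,b_L$ supported in disjoint closed intervals $K_0,\dots,K_L\subset(0,1)$, where $K_0$ contains no coordinate of a grid point.

Take a class $C$ with $S_C=F$. If its families do not meet $Y$, it has one node $j$, and we set $\tau_j=w$. Otherwise every family in $C$ meets $Y$. Assign each $i\in F$ to one node of $C$ whose family contains it, and set

$$
\tau_j=\sum_{l=1}^L\ \prod_{y\in\mathrm{fa}(j)\cap Y}b_l(z_y)\prod_{i\text{ assigned to }j}w_{l,i}(z_i).
$$

Since $C$ is connected, only terms with a common index $l$ survive in $\prod_{j\in C}\tau_j$. Integrating its variables in $Y$ gives $\sum_l\gamma_l\prod_iw_{l,i}$, with constants $\gamma_l>0$. Rescale one factor in each summand to obtain $w$. Treat every other class in the same way, with target polynomial $1$. Then

$$
\int\prod_{j\in\bar A}\tau_j\,dz_Y=w .
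$$

Each $\tau_j$ vanishes whenever one of its arguments from $Y$ lies in $K_0$.

Now normalize by setting

$$
p_j=\tau_j+\Big(1-\int\tau_j\,dz_j\Big)b_0(z_j),
$$

and choose the mechanisms outside $\bar A$ arbitrarily. Let $z_A$ be near a grid point. If no variable of $Y$ lies in $K_0$, then $p_j=\tau_j$ for all $j\in\bar A$. Otherwise, take the last such variable in a topological order. It has a child $j\in\bar A$, and $z_j\notin K_0$, so $p_j=\tau_j=0$. In both cases $\prod_{j\in\bar A}p_j=\prod_{j\in\bar A}\tau_j$. Thus $p_A=w$ near the grid, and this tuple $p^*$ has $\Psi(p^*)\ne0$.

**Step 4: conclusion.** For $p\in\mathcal P$, the polynomial $t\mapsto\Psi(p+t(p^*-p))$ is nonzero. Hence $\{\Psi\ne0\}$ is open and dense in $\mathcal P$. Intersect these sets over the countably many choices of $A$, $F$, box and $r$. This gives the required dense $G_\delta$ set. For the statement about mechanisms, let $A$ consist of $j$ and its ancestors, and take $F=\mathrm{fa}(j)$. ∎

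### C.2 Proof for Proposition 4.3

Write $t=z_j$ and $y=z_{\mathrm{pa}(j)}$. If the mechanism is not rich, then

$$
LR\,q(t-f(y))=0
$$

on an open box. Here $L$ is an ordinary differential operator in $t$ with nowhere vanishing leading coefficient. The operator $R$ acts in $y$, annihilates constants, and has leading part $w_1\cdots w_r$ with $r\ge1$. Each $w_a$ is a nowhere vanishing vector field in a single modality.

By the chain rule,

$$
u_y(t):=R\,q(t-f(y))=\sum_{s=1}^rC_s(y)\,q^{(s)}(t-f(y)),\qquad C_r=(-1)^r\prod_aw_af .
$$

By assumption, each $w_af$ is nonzero on a dense open set. Shrink the box so that $C_r$ vanishes nowhere. In particular, $f$ is not constant on it.

The functions $u_y$ are meromorphic on $\mathbb C$ and solve $Lu=0$ on a common interval. By the identity theorem, they span a finite-dimensional space. Their poles therefore lie in one countable set, namely the union of the pole sets of a basis.

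Let $\zeta$ be a pole of $q'$. At $\zeta+f(y)$, the term with $s=r$ has a pole of higher order than every other term, so $u_y$ has a pole there. Since $f$ takes uncountably many values on the box, this is a contradiction. ∎
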